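# Uniform Linked List Contraction Is Harder than 3-Coloring on Exclusive-Write PRAMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform contraction contracts linked lists held in an array of size $n$ and stores the unfinished contracted nodes in an array of size $m<n$. Each contracted node carries the total weight of the nodes it replaces. We show that on randomized exclusive-write PRAMs, for every $1\le m<n$, the time needed is
$$\Theta\Big(\log\Big(2+\frac{\log n}{\log (n/(n-m))}\Big)\Big).$$
The lower bound holds on the CREW PRAM with any number of processors, any word size and error probability $1/3$. The upper bound uses $n$ EREW processors. When $m=\lfloor n/d\rfloor$ for a constant $d>1$, the randomized time with $p$ processors is $\Theta(n/p+\log\log n)$, even for a single list. Hence on these machines uniform contraction cannot be done in the time for 3-coloring a list, contrary to the main theorem of Han (2020).

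## 1 Introduction

A linked list is contracted by repeatedly pairing off adjacent nodes, each pair becoming one node. The nodes that remain are scattered over the input array. To keep the processors busy in later rounds, one would like to store them in a smaller array. Han [12] calls a contraction *uniform* if it does this as quickly as the list can be 3-colored. We use the name for the task of contracting and storing, whatever time it takes.

Our models are the EREW (Exclusive Read Exclusive Write) and CREW (Concurrent Read Exclusive Write) PRAM. In one step a processor reads a cell, computes, and writes a cell. The lower bounds put no limit on local computation, memory or word size. A randomized $T$-step algorithm is a distribution over deterministic $T$-step algorithms, each of which obeys the access rules on every input. It must be correct with probability at least $2/3$ on each input. In our upper bounds a processor can draw a uniform integer from a given range in one step.

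Pointer jumping, due to Wyllie [17], ranks a list in $O(\log n)$ time with $n$ processors. Anderson and Miller [2] obtained deterministic time $O(n/p+\log n)$ with $p$ processors. Breaking symmetry is much faster: Han [11] 3-colors lists in $O(n\log i/p+\log^{(i)}n+\log i)$ EREW time, where $\log^{(i)}$ is the $i$-fold logarithm. The main theorem of [12] asserts that the time for 3-coloring also suffices to contract the lists and pack them into $n/d$ cells, for a constant $d>1$.

Packing *given* items is known to be slow. Chaudhuri [6] proved an $\Omega(\log\log n)$ bound for deterministic approximate compaction with $O(n)$ processors, even with concurrent writes, and Goldberg and Zwick [9] matched it. Fich et al. [8] and MacKenzie [13] proved compaction lower bounds for exclusive writes. In these results the adversary chooses the items. A contraction algorithm chooses its own survivors, so the results do not apply to it.

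We ask how much this choice is worth: **how small an array can be reached in $T$ steps?** The answer is that choosing the survivors at random is optimal, up to a constant factor in time, for every target size $m$. Saving a fraction $n^{-c}$ of the array, for a constant $0<c<1$, takes constant time. Saving one percent takes $\Theta(\log\log n)$ time. For multiple lists the lower bound holds even if every node is told its rank in advance.

The lower bound covers deterministic algorithms, and 3-coloring takes $O(\log^{(3)}n)$ time with $n$ processors. The main theorem of [12] is therefore false. The time bounds for complete contraction in Corollaries 1 and 2 of [12] are derived from that theorem. We do not claim that those bounds are themselves false.

Our proof uses two known tools. The first is the passage from CREW algorithms to decision trees, due to Cook, Dwork and Reischuk [7] and Nisan [15]. The second is the determinacy method of Marks [14], which Brandt et al. [3] brought into distributed computing. The closest lower bounds are those for sinkless orientation, in the distributed model [4] and in the probe model [5]. Probes to distant parts of the input are handled in [5] by the method of Göös et al. [10], which hides a small instance in a large one. That method is unavailable here, because the small instance could use the output cells of the large one. Our main step is a localization that preserves the ratio of nodes to output cells.

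## 2 Preliminary

The nodes have addresses in $[n]=\{1,\dots,n\}$ and form disjoint doubly linked lists. Each node has a weight, 0 or 1. An *$m$-contraction* cuts the lists into *segments* of consecutive nodes. A segment that is a whole list is *finished*. The output consists of two arrays.

- The record $R[x]$ is empty unless $x$ is the first node of a segment. In that case it holds the last node of the segment, its total weight, and a *slot* $c\in[m]$. A finished segment may omit the slot.
- $B[c]=x$ whenever $R[x]$ holds slot $c$. Other entries of $B[1..m]$ are arbitrary.

Thus different segments get different slots. An algorithm that pairs off nodes can maintain the first node, last node and weight at constant cost per pairing. So any such algorithm that packs the unfinished nodes into $m$ cells computes an $m$-contraction.

To see the difficulty, arrange the input in two rows and take the columns as slots. Suppose that a segment could use only a column through which it passes. Then each column must be awarded to one of its two lists, and every long list must receive a column. With lists as vertices and columns as edges, this is a sinkless orientation. A PRAM, however, may use any slot and read any cell, and the proof has to allow for both.

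We use the following theorem of Cook, Dwork and Reischuk [7]. *If a Boolean function on $\{0,1\}^k$ has an input at which flipping any one bit changes the value, then a CREW PRAM needs at least $\log_5 k$ steps to compute it.* For a $T$-step algorithm we put $s=5^{T+2}$.

An *$l$-packing* $I$ is a family of pairwise disjoint $l$-subsets of $[n]$. Let $I(a)$ be the member of $I$ containing $a$, or $\emptyset$ if there is none. Our decision trees query an address $a$ and receive $I(a)$. The first lemma adapts Nisan's argument [15] to packings.

**Lemma 1.** *Let a deterministic $T$-step CREW algorithm run on inputs indexed by all $l$-packings. Suppose that the initial content of each cell depends on only one value $I(a)$. Then the final content of any cell is computed by a decision tree of depth at most $18s^4l^4$.*

*Proof.* Let $f(I)$ be that content. Put $\Delta(I,I')=\{a:I(a)\ne I'(a)\}$, which is the union of the members of the symmetric difference $I\triangle I'$. Call $I'$ a *change* of $I$ if $f(I')\ne f(I)$. Call changes disjoint if their sets $\Delta$ are disjoint.

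Disjoint changes can be applied in any combination, and the result is a packing. Given $k$ of them, consider the Boolean function that tells whether a combination alters $f$. Every bit matters at the zero input. The function is computed in $T+2$ steps, with one step to set up the input and one to compare. Hence $k\le s$.

Call a change $I'$ minimal if $I\triangle I'$ is minimal under inclusion. Deleting from such an $I'$ any one member of $I'\setminus I$ restores the value $f(I)$. These deletions are disjoint changes of $I'$, so $|I'\setminus I|\le s$. At most $sl$ members of $I\setminus I'$ meet a member of $I'\setminus I$. Any other member of $I\setminus I'$ can be put back into $I'$, which again restores the value, so there are at most $s$ of those. Thus $|\Delta(I,I')|\le 3sl^2$.

Let $D(I)$ be the union of the sets $\Delta$ in a maximal disjoint family of minimal changes. Then $|D(I)|\le 3s^2l^2$. By maximality, every packing that agrees with $I$ on $D(I)$ has value $f(I)$. A member of $I$ that meets $D(I)$ lies inside it.

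Suppose $I$ and $I'$ agree on $D(I)\cap D(I')$. The members of $I$ inside $D(I)$ and of $I'$ inside $D(I')$ then form a packing. It agrees with $I$ on $D(I)$ and with $I'$ on $D(I')$, so $f(I)=f(I')$.

The tree works in rounds. While two packings with different values are consistent with the answers so far, it queries the sets $D$ of both. One of the two has a value different from that of the true input $I$. It therefore disagrees with $I$ at an address that lies in its own set $D$ and in $D(I)$. That address was not queried in an earlier round. So there are at most $|D(I)|$ rounds, and the depth is at most $2(3s^2l^2)^2$. □

**Lemma 2.** *Run a randomized $T$-step CREW algorithm for $m$-contraction on any fixed lists, with all weights 0. With probability more than $1/4$, the output is correct and every segment has fewer than $1800s^4$ nodes.*

*Proof.* Weight vectors are 1-packings. So for fixed coins each record has a tree of depth $h=18s^4$ that queries weights. Call the coins bad if the output on zero weights is correct and has a segment of at least $100h$ nodes.

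Fix bad coins, and let $x$ be the first node of such a segment. Give each node weight 1 independently with probability $1/(20h)$. With probability at least $1-1/20-e^{-5}>0.94$, the segment receives a 1 while the tree for $R[x]$ sees only zeros. Then $R[x]$ is wrong. Hence bad coins have probability at most $1/(3\cdot0.94)<0.36$, and $2/3-0.36>1/4$. □

A *placement scheme* of depth $q$ consists of the following decision trees on $l$-packings, each of depth at most $q$.

- For each $x\in[n]$, a tree $A_x$ that returns a slot or $\bot$.
- For each slot $c$, a tree $B_c$ that returns $\bot$ or an address it has queried.

A list $L\in I$ is *placed* in slot $c$ if $A_{\min L}(I)=c$ and $B_c(I)\in L$. We will show that a shallow scheme cannot place all lists, although there are at most $n/l$ of them.

## 3 The Lower Bound and the Algorithm

### 3.1 Localization

Fix a placement scheme and a family of disjoint $w$-subsets of $[n]$, called *blocks*, where $w>l$. A *block input* gives each block $W$ a value $I_W$, which is either empty or an $l$-subset of $W$. The nonempty values form a packing.

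Blocks and slots are called *agents*. The run of a slot $c$ is the run of $B_c$. The run of a block $W$ is the run of $A_{\min I_W}$, and it does nothing if $I_W$ is empty. An agent *reads* a block if it queries an address of that block on some block input. By convention every block reads itself. A block *names* a slot if it returns that slot on some block input.

Fix a set $F$ of *free* blocks. In Sections 3.1 and 3.2 the only agents we consider are the free blocks and the slots that read a free block.

For $S\subseteq F$, an *$S$-address* is an address in a block of $S$. We define an undirected graph $X_S$ whose vertices are the $S$-addresses and the agents outside $S$. Its edges come only from block inputs in which the blocks of $S$ are empty. An agent is joined to every agent outside $S$ that it reads or names on such an input, and to every $S$-address that it queries on such an input. We write $X_V$ for $X_{\{V\}}$.

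Emptying $S$ does not affect the run of an agent outside $S$ until it has queried an $S$-address. This gives the first of the following facts. The second is immediate from the definition.

**(P1)** An agent outside $S$ that reads a block of $S$ is adjacent in $X_S$ to an $S$-address. An agent that reads no block of $S$ is equal or adjacent in $X_S$ to every agent it reads or names.

**(P2)** Collapsing the addresses of $V'$ to the vertex $V'$ maps $X_{\{V,V'\}}$ into $X_V$ without increasing distances.

Call $F$ *scattered* if, for every $V\in F$, any two addresses of $V$ are at distance more than 15 in $X_V$. Assume that $F$ is scattered. For an agent $o\ne V$, let $\sigma_V(o)$ be the address of $V$ within distance 5 of $o$ in $X_V$, if there is one. It is unique, and we think of it as the side of $V$ on which $o$ lies. The triangle inequality gives:

**(P3)** If $o$ and $o'$ are within distance 5 in $X_V$, and $\sigma_V$ is defined at both, then $\sigma_V(o)=\sigma_V(o')$.

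A slot $c$ and a block $V$ are *bonded* if $c$ reads $V$ and $V$ names $c$. For a free block $W$, consider the graph of bonds among the agents that read $W$. Let $K(W)$ be the component containing $W$. Let $E(W)$ consist of $K(W)$ and all free blocks $V$ with $K(V)\cap K(W)\ne\emptyset$.

**Lemma 3.** *For every block $V\in E(W)$, the function $\sigma_V$ is defined on all of $E(W)\setminus\{V\}$. For distinct blocks $V,V'\in E(W)$ and every other $o\in E(W)$,*
$$\sigma_V(o)=\sigma_V(V')\qquad\text{or}\qquad \sigma_{V'}(o)=\sigma_{V'}(V).\tag{1}$$

*Proof.* We first prove a claim for any free block $U$. If some member of $K(U)$ reads a block of $S$, then every $o\in K(U)\setminus S$ is within distance 4 of an $S$-address in $X_S$.

If $o$ reads a block of $S$, this is (P1). Otherwise $U\notin S$, since $o$ reads $U$. By connectivity, $K(U)$ has a bond $o'o''$ in which $o''$ reads a block of $S$ and $o'$ does not. Here $o''\notin S$, for otherwise the slot $o'$ would read it. By (P1), the sequence $o,U,o',o''$ followed by an $S$-address is a walk of length at most 4. This proves the claim.

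Now let $S$ be a nonempty set of blocks of $E(W)$. Each of them is read by a member of $K(W)$, so the claim applies to $K(W)$. Let $U\in E(W)\setminus S$ be a block, and choose $o\in K(U)\cap K(W)$. If $o$ reads a block of $S$, the claim also applies to $K(U)$, which contains $U$. If not, $o$ is equal or adjacent to $U$ in $X_S$. Thus every member of $E(W)\setminus S$ is within distance 5 of an $S$-address.

Taking $S=\{V\}$ gives the first assertion. For the second, take $S=\{V,V'\}$. If $o$ is within distance 5 of an address of $V'$, then (P2) and (P3) give $\sigma_V(o)=\sigma_V(V')$. The other case is symmetric. □

Condition (1) lets us arrange the agents in a tree. Take a multigraph with a vertex $*$ and one vertex for each free block. For every address $a$ of a free block $V$, join $*$ to $V$ by an edge labeled $a$. Let $\mathcal T$ be its universal covering tree.

We call the vertices over $*$ *arrays*, and the vertices over $V$ *copies* of $V$. An array has one edge for every address in a free block. A copy of $V$ has one edge for every address of $V$. A *shift* is an automorphism of $\mathcal T$ that preserves the labels and takes arrays to arrays.

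The *positions* of a block are its copies, and the positions of a slot are the arrays. For any two positions of an agent, exactly one shift takes the first to the second.

**Lemma 4.** *There is a map $\varphi_W$ that sends every member of $E(W)$ to one of its positions and has the following properties.*

*(a) For a block $V\in E(W)$ and any other $o\in E(W)$, the path from $\varphi_W(V)$ to $\varphi_W(o)$ starts with the edge labeled $\sigma_V(o)$.*

*(b) Every copy on a path between two images is itself an image.*

*Proof.* We construct such a map for every subset $E\subseteq E(W)$, by induction on $|E|$.

Suppose that, for each block $V\in E$, the function $\sigma_V$ takes at most one value on $E\setminus\{V\}$. Send all slots to one array. Send each block $V$ to the neighbor of that array along the edge given by this value, or along any edge of $V$ if $E=\{V\}$. Both properties hold.

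Otherwise some $\sigma_V$ splits $E\setminus\{V\}$ into at least two nonempty classes $E_a$. Map each $E_a\cup\{V\}$ by induction, and shift these maps so that they agree at $V$. By (a), different classes go into different branches at the image of $V$. A path between two classes therefore passes through that image, which gives (b).

Let $V'$ be a block and $o$ an agent in different classes. The path from the image of $V'$ to that of $o$ starts with $\sigma_{V'}(V)$. By (1) this equals $\sigma_{V'}(o)$, which gives (a). □

Fix one map $\varphi_W$ for each free block $W$, and fix the values of the blocks outside $F$. We make the following assumption, which Section 3.2 refutes.

**(H)** On every block input with these fixed values, every list in a free block is placed.

We now run the scheme on $\mathcal T$. An *assignment* $J$ gives each copy $u$ of each free block $W$ an $l$-subset $J(u)\subseteq W$. Let $o$ be an agent at a position $z$. If $o\in K(V)$, shift $\varphi_V$ so that $o$ goes to $z$. We say that $o$ *sees* the resulting image of $V$ from $z$. The *view* $I(o,z)$ is the following block input.

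- A free block $V$ with $o\in K(V)$ has value $J(v)$, where $v$ is the copy of $V$ seen from $z$.
- Every other free block is empty.
- The blocks outside $F$ have their fixed values.

Let $u$ be a copy of $W$. In the view $I(W,u)$ the block $W$ has value $J(u)$, and by (H) this list is placed in some slot $c$. Then $c$ and $W$ are bonded, so $c\in K(W)$. Shift $\varphi_W$ so that $W$ goes to $u$, and let $\kappa$ be the image of $c$. We say that $u$ *takes* the pair $(c,\kappa)$. The path from $\kappa$ to $u$ is the *route* of $u$.

**Lemma 5.** *(i) If a route uses an edge at a copy $v$, the label of that edge lies in $J(v)$. (ii) Different copies take different pairs.*

*Proof.* Keep the notation above and put $I=I(W,u)$. Call a free block $V\ne W$ *crossed* if $\sigma_V(W)$ and $\sigma_V(c)$ are defined and different.

Let $V$ be crossed, and let $I^-$ be $I$ with $V$ emptied. The slot $c$ makes the same queries on $I$ and $I^-$, up to and including its first query into $I_V$. If there were no such query, $c$ would read $W$ on $I^-$, contradicting (P3). So $c$ queries an address of $I_V$ on $I^-$, and this address is $\sigma_V(c)$.

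Likewise $W$ queries an address of $I_V$ on $I^-$, since otherwise it would name $c$ on $I^-$. Hence
$$\sigma_V(c),\ \sigma_V(W)\in I_V.\tag{2}$$
In particular $I_V$ is nonempty, so $W\in K(V)$ by the definition of a view. As $c$ reads $V$ and is bonded to $W$, also $c\in K(V)$. Considering the first query of $c$ into $I_W$ shows in the same way that $\sigma_W(c)\in I_W=J(u)$.

Now let $U$ be any free block with $W,c\in K(U)$. Every crossed block lies in $E(U)$. Lemma 4 describes the path from $\varphi_U(W)$ to $\varphi_U(c)$ completely.

- It starts with the label $\sigma_W(c)$.
- Its interior copies are exactly the images of the crossed blocks.
- It enters the image of a crossed block $V$ by $\sigma_V(W)$ and leaves by $\sigma_V(c)$.
- It meets $V$ before $V'$ exactly when $\sigma_{V'}(V)=\sigma_{V'}(W)$.

So its sequence of labels does not depend on $U$. Since $U=W$ is one possible choice, we obtain:

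$(\ast)$ If $W,c\in K(U)$, the shift of $\varphi_U$ that sends $W$ to $u$ sends $c$ to $\kappa$.

Apply $(\ast)$ with $U=V$ for a crossed block $V$. It shows that the copy $v$ of $V$ on the route is the one that $W$ sees from $u$. Thus $J(v)=I_V$, and (2) proves (i) at $v$. The last edge of the route has label $\sigma_W(c)\in J(u)$, so (i) holds at $u$ too.

For (ii), let $U$ be a free block read by both $W$ and $c$. Since these two agents are bonded, either both or neither lie in $K(U)$. By $(\ast)$, the views $I(W,u)$ and $I(c,\kappa)$ agree on $U$ in either case.

Let $I'$ agree with $I(W,u)$ on the blocks read by $W$, and with $I(c,\kappa)$ on all other blocks. Then $I'$ agrees with $I(c,\kappa)$ on every block read by $c$. On $I'$ the block $W$ returns $c$, so (H) gives
$$B_c(I(c,\kappa))=B_c(I')\in W.$$
Thus the pair $(c,\kappa)$ determines $W$. It also determines $u$, which is the copy of $W$ that $c$ sees from $\kappa$. □

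### 3.2 The Game

**Lemma 6.** *Let $F$ be scattered and let $(w-l+1)|F|>m$. For any values of the blocks outside $F$, some block input with these values has an unplaced list.*

*Proof.* Assume (H). For an edge $e$ of $\mathcal T$, let $f(e)$ be the number of routes that cross $e$ from its array to its copy, minus the number that cross it the other way. There are finitely many maps $\varphi_W$, so routes and views have bounded radius. Hence $f(e)$ depends only on the values of $J$ within a bounded distance of $e$. The rule that computes it is invariant under shifts. By Lemma 5, every assignment satisfies
$$\sum_{e\ni\kappa}f(e)\le m\quad\text{at each array }\kappa,\qquad\quad \sum_{e\ni u}f(e)=1\quad\text{at each copy }u.\tag{3}$$
Moreover, $f(e)=0$ for every edge at $u$ whose label is outside $J(u)$.

Following Marks [14], we define a game for each edge $e$. Player I assigns values to the copies on the copy's side of $e$, and Player II to those on the array's side. Copies receive their values in order of distance from the midpoint of $e$, so the players alternate. Play stops at a fixed radius large enough to determine $f(e)$. Player I wins if $f(e)\ge1$, and Player II wins if $f(e)\le0$. The game is finite, so one player has a winning strategy. The winner depends only on the label of $e$.

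Strategies can be combined. Take a vertex $z$ and some edges at $z$. For each of these edges, take a strategy for the player on the side away from $z$. Assign values in order of distance from $z$, choosing freely where no strategy applies. When a strategy must assign values at distance $j$ from $z$, its opponent's earlier moves are at distance at most $j-2$ from $z$. They have already been made. So one assignment follows all the strategies at once.

Suppose Player I wins for more than $m$ labels. Combine these strategies at an array. For every other edge at that array, give the adjacent copy a value that omits the label of the edge. The sum of $f$ at the array then exceeds $m$, contradicting (3).

So Player II wins for at least $w|F|-m>(l-1)|F|$ labels. Some free block contains a set $L$ of $l$ such labels. Take a copy $u$ of that block, set $J(u)=L$, and combine Player II's strategies on the edges labeled by $L$. Every edge at $u$ then has $f(e)\le0$, again contradicting (3). □

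### 3.3 Random Blocks

**Lemma 7.** *Let $l\ge2$, $q\ge1$, $0<\varepsilon\le1/2$ and $m\le(1-\varepsilon)n$. Put $w=\lceil 8l/\varepsilon\rceil$ and suppose that $n\ge w^{500lq}$. There is a distribution on $l$-packings under which every scheme of depth $q$ places all lists with probability less than $1/4$.*

*Proof.* Choose $\lfloor(1-\varepsilon/4)n/w\rfloor$ disjoint blocks of size $w$ uniformly at random. Then give each block, independently, a uniform choice among its $1+\binom wl\le w^l$ values. Fix a scheme and put $Q=w^{3lq}$, so that $n\ge Q^{166}$. In this proof all blocks and all slots count as agents.

*Popular addresses and slots.* The *targets* of an agent are the addresses it queries and the slots it names, over all block inputs. A tree has at most $w^{lq}$ runs on block inputs, and an agent uses at most $w$ trees. So an agent has at most $w^{lq+1}(q+1)\le Q$ targets.

Call an address or slot *popular* if it is a target of more than $Q^4$ agents. There are at most $2n$ agents, so at most $2n/Q^3$ addresses and slots are popular. Discard every block that contains a popular address or is read by a popular slot. This discards at most $2n/Q^2$ blocks.

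*Scattering.* For a block $V$, define a graph $Y_V$ on all addresses, all slots and all other blocks. Use only the block inputs in which $V$ is empty. Join each agent to its targets on these inputs, and join each block to its own addresses. Then delete every address or slot that is a target of more than $Q^4$ agents on these inputs. All degrees are at most $Q^5/2$, so a ball of radius 30 has at most $Q^{150}$ vertices.

The graph $Y_V$ is determined by the other blocks, because an address in an empty block answers exactly like an address in no block. Given the other blocks, $V$ is a uniform $w$-subset of at least $\varepsilon n/4+w$ addresses. So the probability that two of its addresses are within distance 30 in $Y_V$ is at most
$$\binom w2\frac{4Q^{150}}{\varepsilon n}\le\frac{Q^{151}}n\le Q^{-4}.$$
Discard $V$ in this case too. By Markov's inequality, with probability at least $1-Q^{-2}$ at most $3n/Q^2$ blocks are discarded in all. Fix blocks for which this holds.

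Every set $F$ of undiscarded blocks is scattered. To see this, take a path of length at most 15 in $X_V$ between two addresses of $V$. Insert the queried address into each edge that comes from reading a block. The resulting walk has length at most 30. Its addresses lie in blocks of $F$, and its slots read blocks of $F$, so none of them is popular. It is therefore a walk in $Y_V$, and $V$ would have been discarded.

*Revealing the values.* Reveal the values of the discarded blocks, and then carry out $Q^2$ rounds. In each round let $F$ be the set of unrevealed blocks. A round will reveal at most $2q+1$ blocks, so the number revealed never exceeds
$$3n/Q^2+(2q+1)Q^2\le 4n/Q^2\le\varepsilon n/(4w).$$
Hence in every round
$$(w-l+1)|F|\ \ge\ (1-\varepsilon/8)(1-\varepsilon/2)n-w\ >\ (1-\varepsilon)n\ \ge\ m.$$

Lemma 6 gives a block input, consistent with everything revealed, in which some list is unplaced. This failure is determined by the block of that list and by at most two runs of trees. So it is determined by at most $2q+1$ blocks. Reveal their true values. They match the failing input with conditional probability at least $w^{-l(2q+1)}\ge1/Q$.

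The probability that all lists are placed is therefore at most $Q^{-2}+(1-1/Q)^{Q^2}<1/4$. □

### 3.4 Uniform Contraction

Put
$$\tau(n,m)=\log\Big(2+\frac{\log n}{\log(n/(n-m))}\Big).$$

*The lower bound.* Take a randomized $T$-step CREW algorithm for $m$-contraction. Necessarily $T\ge1$. Put $l=1800s^4$, $q=18s^4l^4+1$ and $\varepsilon=\min\{1/2,(n-m)/n\}$. Then $lq=2^{O(T)}$.

Encode an $l$-packing by linking each of its members in increasing order of address. All other nodes are one-node lists, and all weights are 0. The data of node $a$ depend only on $I(a)$. This remains true if the data include the rank of $a$ in its list.

For fixed coins, Lemma 1 turns $R[x]$ and $B[c]$ into a placement scheme of depth $q$. The extra query lets $B_c$ query the address it returns. If the output is correct and all segments have fewer than $l$ nodes, then the first segment of each $L\in I$ is unfinished, and so $L$ is placed. By Lemma 2 this happens with probability more than $1/4$ for every $I$.

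Averaging over $I$ and fixing the coins would contradict Lemma 7 if $n\ge w^{500lq}$. Therefore
$$\log n<500\,lq\log(9l/\varepsilon)\le 2^{O(T)}\log(1/\varepsilon).\tag{4}$$
For $m\ge n/2$ this says that $T=\Omega(\tau(n,m))$.

For $m<n/2$, inequality (4) gives $\log n\le2^{O(T)}$. Lemma 2, applied to one list of $n$ nodes, gives $n\le ml$. Since $\log(n/(n-m))\ge m/n$, we get
$$\frac{\log n}{\log(n/(n-m))}\le\frac nm\log n\le2^{O(T)}.$$
Again $T=\Omega(\tau(n,m))$.

*The upper bound.* Random sampling of list nodes is a standard technique; see Vishkin [16]. We sample so that each survivor knows its slot at once. Put $\lambda=\ln(n/(n-m))$ and $r=\lceil 8\ln n/\lambda\rceil$.

Algorithm **Sample**

1. If $m\le n/2$, group the addresses by their residues modulo $m$. Group $c$ selects one member uniformly at random and gives it slot $c$.
2. If $m>n/2$, group the addresses by their residues modulo $n-m$. Each group has exactly one address above $m$. It rejects one member uniformly at random and selects the rest. A selected address $a\le m$ gets slot $a$. A selected address above $m$ uses the rejected address of its group as its slot.
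3. Cut the lists before every selected node. Use $\lceil\log r\rceil$ rounds of pointer jumping to find the ends and the weight of each piece with at most $r$ nodes.
4. If the first piece of a list has no selected node, join it to the next piece. If there is no next piece, it is finished. Write the output.

Fix any $r$ nodes. In case 1 the groups have size at most $2n/m$, and $\lambda\le2m/n$. So the probability that none of the $r$ nodes is selected is at most $e^{-rm/(2n)}\le e^{-r\lambda/4}$. In case 2 this probability is at most $\lfloor n/(n-m)\rfloor^{-r}\le e^{-r\lambda/2}$. Both bounds are at most $n^{-2}$.

So with probability at least $1-1/n$, no list has $r$ consecutive unselected nodes, and the output is correct. With $n$ EREW processors the time is $O(1+\log r)=O(\tau(n,m))$. We have proved:

**Main Theorem.** *Let $1\le m<n$. Every randomized CREW algorithm for $m$-contraction takes $\Omega(\tau(n,m))$ steps, with any number of processors, even if each node is given its rank. A randomized EREW algorithm with $n$ processors takes $O(\tau(n,m))$ steps and errs with probability at most $1/n$.* □

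The hard inputs above contain many lists, including one-node lists. We next show that a single list is also hard when the array must shrink by a constant factor $d>1$.

Take a $T$-step algorithm that works on single lists of $N$ nodes with $m\le N/d$, and put $l=1800s^4$. Choose a constant integer $g$ with $1+1/g<d$, and let $n=g\lfloor N/(g+1)\rfloor$. For large $N$ we have $m\le(1-\varepsilon)n$ with a constant $0<\varepsilon\le 1/2$. Divide $[n]$ into chunks of $g$ addresses, and give each chunk one of the nodes $n+1,\dots,N$ as a connector.

Encode an $l$-packing on $[n]$ as before, and chain everything into one list. For each chunk in turn, the list passes through its connector and then through all lists whose heads lie in the chunk. Unused nodes come last. Heads and tails find each other by pointer jumping, so the links are computed in $O(\log l)$ steps.

Now run the algorithm. By Lemma 2, with probability more than $1/4$ every member $L$ of the packing contains the first node of an unfinished segment. In $O(\log l)$ further steps the head of $L$ learns the slot $c$ of the first such segment, and $B[c]\in L$. Apply Lemma 1 to this whole computation, treating entries of $B$ outside $[n]$ as $\bot$. We get schemes of depth $2^{O(T)}$, and Lemma 7 gives $\log n\le2^{O(T)}$.

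**Corollary 1.** *For every constant $d>1$, an $\lfloor n/d\rfloor$-contraction of a single list of $n$ nodes takes $\Omega(\log\log n)$ steps on the CREW PRAM, deterministic or randomized, with any number of processors. In particular, it cannot be done in the time for 3-coloring the list.* □

For constant $d$, Algorithm Sample can be made work-optimal by the randomized splicing of Anderson and Miller [1]. Here $r=O(\log n)$. Let $k=\lceil\log\log n\rceil$, and give $k$ nodes to each of $\lceil n/k\rceil$ processors. After the selection, each processor puts its unselected nodes in a queue.

In each round, the front node of every nonempty queue tosses a coin. It succeeds if it gets heads and its current predecessor is not a front node with heads. A successful node is merged into a neighbor, or is finished if it has none. No two successful nodes are adjacent, so a round takes constant EREW time.

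An attempt succeeds with probability at least $1/4$ and shares coins with at most two other attempts. So, given the past, any $j$ attempts in one round all fail with probability at most $(3/4)^{j/3}$. Run $\gamma k$ rounds. A processor that is still busy has failed at least $(\gamma-1)k$ times. For a large constant $\gamma$, the probability that $j$ given processors are all still busy is at most
$$\Big(\binom{\gamma k}{k}(3/4)^{(\gamma-1)k/3}\Big)^j\le4^{-jk}.$$

Form teams of $G=\lceil3\log n\rceil$ processors, padding the last team. A team has $G/k$ or more busy members with probability at most $2^G4^{-G}\le n^{-3}$. Otherwise it has at most $G$ unselected nodes left, and a prefix sum hands them out, one per processor, in $O(k)$ steps. A team with too many nodes leaves them alone, and the run may then be incorrect.

Finally, pointer jumping on the nodes handed out merges each remaining stretch of unselected nodes into a selected neighbor, or finishes it. This takes $O(\log r)=O(k)$ steps. The whole algorithm takes $O(k)$ time and $O(n)$ work, and it errs with probability at most $2/n$.

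Conversely, $\Omega(n)$ work is necessary. Changing one weight invalidates every correct output, so each weight must be read with probability at least $1/3$.

**Corollary 2.** *For every constant $d>1$, the randomized time for $\lfloor n/d\rfloor$-contraction with $p$ processors is $\Theta(n/p+\log\log n)$. This holds on both the EREW and the CREW PRAM, and for both single and multiple lists.* □

## 4 Conclusion

We determined the randomized time of uniform linked list contraction on exclusive-write PRAMs for every size of the target array. Random sampling is optimal, and shrinking the array by a constant factor is strictly harder than 3-coloring.

Two cases remain open. For a constant factor, the deterministic exclusive-write time lies between our $\Omega(\log\log n)$ bound and the $O(\log n)$ time of complete contraction. For concurrent writes our lower bound does not apply, because Lemma 1 fails there.
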